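\documentclass[12pt]{amsart}
\usepackage[a4paper,hmargin=2cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bmm}{\bm{m}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bL}{\bm{\Lambda}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bS}{\bm{S}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Tr}{\operatorname{Tr}}
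\newcommand{\TAP}{F_{\mathrm{TAP}}}
\newcommand{\Plef}{\mathrm{Plef}_N(\bQ,\beta)}
\newcommand{\msc}{\mu_{\mathrm{sc}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A short proof of the TAP principle for the multiple spherical SK model]{A short proof of the TAP variational principle for the constrained overlap multiple spherical Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Belius, Fr\"ober and Ko proved that the free energy of finitely many replicas of the spherical Sherrington-Kirkpatrick model, with overlaps constrained near a positive definite matrix, obeys a Thouless-Anderson-Palmer (TAP) variational principle at all temperatures and external fields. We give a short, elementary proof of their theorem. A small perturbation of the TAP free energy has a maximizer strictly inside Plefka's region, and one Gaussian change of measure centered at this point gives the upper and the lower bound together. The only facts used about the disorder are the semi-circle law and the convergence of the extreme eigenvalues.
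\end{abstract}

\maketitle

\section{Introduction}

This paper concerns a spherical spin glass in which several replicas share one realization of the disorder while their mutual overlaps are held fixed. Such constrained systems go back to \cite{FPV92,PT07}. For Sherrington-Kirkpatrick (SK) interactions, Belius, Fr\"ober and Ko \cite{BFK23} showed that the free energy is asymptotically the maximum of a Thouless-Anderson-Palmer (TAP) free energy over the magnetizations that satisfy Plefka's condition. We give a new proof of this result, based on calculus and Chebyshev's inequality.

Let us define the model, in the notation of \cite{BFK23}. Given a matrix $\bJ=(J_{ij})_{i,j\le N}$ of independent standard Gaussians, the Hamiltonian is
\[
H_N(\sigma)=\sqrt N\sum_{i,j=1}^N J_{ij}\sigma_i\sigma_j,\qquad \sigma\in\R^N.
\]
A configuration of $n$ replicas is a matrix $\bs\in\R^{n\times N}$ with rows $\sigma^1,\dots,\sigma^n$. Replica $k$ has inverse temperature $\beta_k\ge0$ and feels an external field $h^k\in\R^N$, whose length $|h^k|=h_k$ does not depend on $N$. We write $\beta=(\beta_1,\dots,\beta_n)$, $\bb=\operatorname{diag}(\beta)$, and $\bh$ for the matrix with rows $h^k$. The overlaps are prescribed by a positive definite $n\times n$ matrix $\bQ$ with unit diagonal, through the set
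\[
\bQ_\eps=\{\bx\in\R^{n\times N}:\|\bx\bx^\T-\bQ\|_\infty\le\eps\},
\]
where $\|\cdot\|_\infty$ is the largest absolute value of an entry. If $d\bs$ denotes the law of $n$ independent uniform points on the unit sphere of $\R^N$, the constrained free energy is
\begin{equation}\label{eq:FE}
F_N^\eps(\beta,\bh,\bQ)=\frac1N\log\int_{\bQ_\eps}\exp\Big(\sum_{k=1}^n\big(\beta_kH_N(\sigma^k)+Nh^k\cdot\sigma^k\big)\Big)\,d\bs .
\end{equation}

The TAP free energy of a magnetization $\bmm\in\R^{n\times N}$ with rows $m^1,\dots,m^n$ is
\begin{equation}\label{eq:TAP}
\TAP(\bmm)=\sum_{k=1}^n\big(\beta_kH_N(m^k)+Nh^k\cdot m^k\big)+\frac N2\log|\bQ-\bmm\bmm^\T|+\frac N2\beta^\T(\bQ-\bmm\bmm^\T)^{\odot2}\beta .
\end{equation}
Here $|\cdot|$ of a matrix is its determinant and $\odot2$ squares each entry. The last two terms are the entropy and the Onsager term. Plefka's region is
\begin{equation}\label{eq:Plef}
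\Plef=\Big\{\bmm\in\R^{n\times N}:\ \bmm\bmm^\T<\bQ,\ \ \|\bb^{1/2}(\bQ-\bmm\bmm^\T)\bb^{1/2}\|_2\le\tfrac1{\sqrt2}\Big\},
\end{equation}
with $\|\cdot\|_2$ the spectral norm and matrix inequalities in the Loewner order. (The definition in \cite{BFK23} also asks that $\bmm\bmm^\T$ be positive semi-definite with entries in $[-1,1]$, which is automatic.)

The following is \cite[Theorem 1.1]{BFK23}, with the error term that our proof provides.

\begin{theorem}[TAP Variational Principle]\label{thm:main}
Fix $n\ge1$, a positive definite $\bQ\in\R^{n\times n}$ with unit diagonal, $\beta\in[0,\infty)^n$ and $h_1,\dots,h_n\ge0$. There is a constant $c>0$, depending only on these parameters, such that for every $\eps\in(0,c^{-1})$ and every sequence of external fields with $|h^k|=h_k$,
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\mathbb P\Big(\Big|F_N^\eps(\beta,\bh,\bQ)-\sup_{\bmm\in\Plef}\frac1N\TAP(\bmm)\Big|\le c\eps\Big)=1 .
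\end{equation}
In particular, with limits in probability,
\[
\lim_{\eps\to0}\limsup_{N\to\infty}\Big|F_N^\eps(\beta,\bh,\bQ)-\sup_{\bmm\in\Plef}\frac1N\TAP(\bmm)\Big|=0 .
\]
\end{theorem}

\begin{remark}
We prove the inequality in \eqref{eq:main} for every realization of the disorder that satisfies the spectral condition \eqref{eq:good} below. The fields may therefore depend on the disorder. For the same reason the theorem remains true for $H_N(\sigma)=N\sigma^\T\bG\sigma$, whenever the symmetric matrices $\bG$ obey the semi-circle law on $[-\sqrt2,\sqrt2]$ and $\|\bG\|_2\to\sqrt2$, both in probability.
\end{remark}

\subsection{Discussion}

The TAP approach originates in \cite{TAP77}, and the condition in \eqref{eq:Plef} is a matrix version of the one in \cite{TAP77,Ple82}. For $n=1$ the variational principle is due to Belius and Kistler \cite{BK19}. Still for $n=1$, Belius, Briend and Fomichov \cite{BBF26} recently extended it to more general spectra and external fields by a new partition of the sphere, and Banerjee \cite{Ban25} gave a short computation of the free energy at zero field. For several replicas, Parisi type formulas are proved in \cite{PT07,Ko20,Ko19} and a formula covering non-convex models in \cite{Che26}, while \cite{HK22} treats the $2$-spin free energy through spherical integrals. We know of no proof of the TAP variational principle for $n\ge2$ other than that of \cite{BFK23}.

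That proof has two separate halves. The lower bound rests on a second moment computation and concentration of measure, made uniform over temperatures, constraints and slices of the spheres. The upper bound bins the eigenvalues, constructs an almost invariant subspace, and applies the asymptotics of rank $n$ spherical integrals \cite{GH21}. This leads to a modified TAP free energy, whose Hessian is then analyzed by differentiating matrix functions. The argument below needs none of these steps, and it uses no earlier result on spin glasses or spherical integrals. Vanishing $\beta_k$ or $h_k$ require no special care. For parallel external fields, \cite[Theorem 1.2]{BFK23} also gives a formula for the constrained ground state energy. That is a separate result, which we neither use nor reprove.

Two of our ingredients have clear precedents. Trading a spherical constraint for a Gaussian weight with a Lagrange multiplier is classical \cite{BK52,KTJ76}. It is used for spherical integrals and the spherical SK model in \cite{GM05,GT15,BBF26}, with a linear term in \cite{FW21}, and with a matrix multiplier in \cite{PT07,Ko20}. The link between Plefka's condition and second order optimality along the top eigenvectors is taken from \cite{BK19} and \cite[Subsection 4.3]{BFK23}, where it is applied to the modified TAP free energy. What we add is to read off both the multiplier and the center of the Gaussian from a maximizer of \eqref{eq:TAP} itself, after a perturbation that keeps this maximizer off the boundary of Plefka's region.

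\subsection{Outline of proof}

Write $\frac1N\TAP(\bmm)=f(\bmm)+\psi(\bS)$, where $f$ is the energy per spin, $\bS=\bQ-\bmm\bmm^\T$, and $\psi$ collects the entropy and the Onsager term. Put $\bL=\nabla\psi(\bS)$. The TAP equation $\nabla\TAP(\bmm)=0$ says exactly that $\bmm$ is a critical point of the quadratic polynomial
\[
g(\bx)=f(\bx)-\Tr(\bL\bx\bx^\T).
\]
If $g$ is strictly concave, $e^{Ng}$ is thus a multiple of a Gaussian density centered at $\bmm$. On $\bQ_\eps$ the difference $f-g$ is nearly constant, so the partition function is determined by the normalizing constant of this Gaussian and by the mass it gives to $\bQ_\eps$. Both are controlled by integrals against the semi-circle law, which we evaluate in Section \ref{sec:prelim}. When Plefka's condition holds strictly, one integral shows that the mean of $\bx\bx^\T$ is close to $\bmm\bmm^\T+\bS=\bQ$, and the other produces $\psi(\bS)$.

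It remains to find such an $\bmm$. A maximizer of $\TAP$ need not do, since it may lie on the boundary of Plefka's region. In Section \ref{sec:max} we maximize $\frac1N\TAP(\bmm)+\eps\Tr(\bmm\bmm^\T)$ instead. A small move orthogonal to all the $m^k$ decreases $\bS$, and so never leaves Plefka's region. Such a move is available among the top $n+1$ eigenvectors, and the fact that it brings no gain implies both the strict concavity of $g$ and the strict form of Plefka's condition. Section \ref{sec:bounds} carries out the change of measure.

\section{Preliminaries}\label{sec:prelim}

The letter $c$ stands for a positive constant depending only on $n,\bQ,\beta,h_1,\dots,h_n$, not necessarily the same at each occurrence. By $O(a)$ we mean a number, or a matrix with entries, of absolute value at most $ca$. We assume throughout that $\eps>0$ is smaller than a suitable constant. We write $\langle\bx,\by\rangle=\Tr(\bx\by^\T)$ and $\|\bx\|_F^2=\langle\bx,\bx\rangle$. The rows of $\bx\in\R^{n\times N}$ are $x^k\in\R^N$ and its columns are $x_i\in\R^n$.

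Let $\bG=(\bJ+\bJ^\T)/(2\sqrt N)$, so that $H_N(\sigma)=N\sigma^\T\bG\sigma$. Let $\lambda_1\le\dots\le\lambda_N$ be its eigenvalues and $\mu_N=\frac1N\sum_i\delta_{\lambda_i}$. We use two classical facts \cite[Theorems 2.1.1 and 2.1.22]{AGZ10}: in probability, $\mu_N$ converges weakly to
\[
d\msc(t)=\frac1\pi\sqrt{2-t^2}\,\mathbf 1_{\{|t|\le\sqrt2\}}\,dt,
\]
and both $\lambda_N$ and $-\lambda_1$ converge to $\sqrt2$. Since $\msc$ charges every neighborhood of $\sqrt2$, also $\lambda_{N-n}\to\sqrt2$. On a compact interval weak convergence is uniform over $1$-Lipschitz test functions, so
\[
\Delta_N:=\sup_{\varphi\ 1\text{-Lipschitz}}\Big|\int\varphi\,d\mu_N-\int\varphi\,d\msc\Big|+|\lambda_N-\sqrt2|+|\lambda_{N-n}-\sqrt2|
\]
tends to zero in probability. For fixed $\eps$, the condition
\begin{equation}\label{eq:good}
\|\bG\|_2\le2,\qquad \Delta_N\le\eps^4,\qquad N\ge\eps^{-5}
\end{equation}
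therefore holds with probability tending to one. From now on $\bG$ is a fixed symmetric matrix satisfying \eqref{eq:good}. Note that $N>n$, because $\eps$ is small.

An orthogonal change of basis of $\R^N$ preserves $d\bs$, all overlaps and the lengths $|h^k|$. We may thus take $\bG=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. The exponent in \eqref{eq:FE} is then $Nf(\bs)$, where
\[
f(\bx)=\sum_{i=1}^N\lambda_i\,x_i^\T\bb x_i+\langle\bh,\bx\rangle .
\]
On $\{\bx:\max_k|x^k|\le2\}$ the function $f$ is bounded by $c$ and $c$-Lipschitz. For symmetric $\bS$ we have $\beta^\T\bS^{\odot2}\beta=\Tr(\bb\bS\bb\bS)$, so
\begin{equation}\label{eq:psi}
\frac1N\TAP(\bmm)=f(\bmm)+\psi(\bQ-\bmm\bmm^\T),\qquad \psi(\bS)=\frac12\log|\bS|+\frac12\Tr(\bb\bS\bb\bS).
\end{equation}
To a positive definite $n\times n$ matrix $\bS$ we attach the symmetric matrices
\begin{equation}\label{eq:LKB}
\bL=\nabla\psi(\bS)=\tfrac12\bS^{-1}+\bb\bS\bb,\qquad \bK(t)=2(\bL-t\bb),\qquad \bB=\bS^{1/2}\bb\bS^{1/2},
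\end{equation}
where $t\in\R$. They are related by
\begin{equation}\label{eq:factor}
\bK(t)=\bS^{-1/2}\,(\bI-2t\bB+2\bB^2)\,\bS^{-1/2}.
\end{equation}
Moreover $\bB\ge0$ and $\|\bB\|_2=\|\bS^{1/2}\bb^{1/2}\|_2^2=\|\bb^{1/2}\bS\bb^{1/2}\|_2$. For $\bS=\bQ-\bmm\bmm^\T$, Plefka's condition thus reads $\|\bB\|_2\le1/\sqrt2$.

The next lemma recovers $\bS$ and $\psi(\bS)$ from $\bK$ when this inequality is strict.

\begin{lemma}[Two semi-circle integrals]\label{lem:sc}
If $\bS>0$ and $\|\bB\|_2<1/\sqrt2$, then
\begin{equation}\label{eq:sc}
\int\bK(t)^{-1}d\msc(t)=\bS
\qquad\text{and}\qquad
\langle\bL,\bS\rangle-\frac n2-\frac12\int\log|\bK(t)|\,d\msc(t)=\psi(\bS).
\end{equation}
\end{lemma}

\begin{proof}
Let $b$ be an eigenvalue of $\bB$ and $r=\sqrt2\,b\in[0,1)$. Substituting $t=\sqrt2\cos\theta$ turns $\msc$ into $\frac1\pi(1-\cos2\theta)\,d\theta$ on $[0,\pi]$, and gives $1-2tb+2b^2=|1-re^{i\theta}|^2>0$. We have the uniformly convergent series
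\[
\frac{1-r^2}{|1-re^{i\theta}|^2}=1+2\sum_{j\ge1}r^j\cos j\theta,\qquad
\log|1-re^{i\theta}|^2=-2\sum_{j\ge1}\frac{r^j}{j}\cos j\theta .
\]
The function $\cos j\theta$ has mean $-\frac12$ for $j=2$ and mean $0$ for all other $j\ge1$. Hence
\[
\int\frac{d\msc(t)}{1-2tb+2b^2}=1,\qquad \int\log(1-2tb+2b^2)\,d\msc(t)=\frac{r^2}2=b^2 .
\]
Diagonalizing $\bB$ in \eqref{eq:factor} now gives the first claim, as well as $\int\log|\bK|\,d\msc=\Tr(\bB^2)-\log|\bS|$. The second claim follows because $\langle\bL,\bS\rangle-\frac n2=\Tr(\bb\bS\bb\bS)=\Tr(\bB^2)$.
\end{proof}

\section{Location of the perturbed maximizer}\label{sec:max}

This section constructs the magnetization at which the Gaussian will be centered. Let $\lambda^*=\max(\lambda_N,\sqrt2)$.

\begin{proposition}[A stable near-maximizer]\label{prop:max}
Assume \eqref{eq:good}. There is an $\bmm\in\Plef$ such that, for $\bS=\bQ-\bmm\bmm^\T$ and the matrices \eqref{eq:LKB},
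\begin{enumerate}[(a)]
\item $\frac1N\TAP(\bmm)\ge\sup_{\Plef}\frac1N\TAP-n\eps$ and $\|\bL\|_2\le c$;
\item $\bK(t)\ge\eps\bI$ for all $t\le\lambda^*$;
\item $\|\bB\|_2<1/\sqrt2$ and $\nabla f(\bmm)-2\bL\bmm=-2\eps\bmm$.
\end{enumerate}
\end{proposition}

\begin{proof}
We take for $\bmm$ a maximizer over $\Plef$ of
\[
\Phi(\bx)=f(\bx)+\psi(\bQ-\bx\bx^\T)+\eps\|\bx\|_F^2 .
\]

\emph{Existence and (a).} Every $\bx\in\Plef$ satisfies $|x^k|\le1$ and $0<\bQ-\bx\bx^\T\le\bQ\le n\bI$, so
\[
\Phi(\bx)=\tfrac12\log|\bQ-\bx\bx^\T|+O(1).
\]
Let $\rho=(1+\sqrt2\,n\|\bb\|_2)^{-1}$ and choose $\by\in\R^{n\times N}$ with $\by\by^\T=(1-\rho)\bQ$. Then $\by\in\Plef$ and $\Phi(\by)\ge-c$. Any $\bx\in\Plef$ with $\Phi(\bx)\ge\Phi(\by)$ therefore has $|\bQ-\bx\bx^\T|\ge c^{-1}$. As the eigenvalues of this matrix are at most $n$, it follows that $\bQ-\bx\bx^\T\ge c^{-1}\bI$. The last inequality defines a compact subset of $\Plef$, on which $\Phi$ is continuous. So a maximizer $\bmm$ exists and $c^{-1}\bI\le\bS\le n\bI$, which bounds $\bL$. The first claim of (a) holds because $0\le\eps\|\bx\|_F^2\le n\eps$ on $\Plef$.

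\emph{Proof of (b).} The system $\bmm v=0$ consists of $n$ linear equations, so it is solved by some unit vector $v\in\R^N$ supported on the last $n+1$ coordinates. For $a\in\R^n$ and $s\in\R$ let $\bmm(s)=\bmm+s\,av^\T$. Then
\[
\bQ-\bmm(s)\bmm(s)^\T=\bS-s^2aa^\T .
\]
For small $|s|$ this matrix is positive definite and at most $\bS$. Hence $\bmm(s)\in\Plef$ for small $s$ of either sign, even if $\bmm$ is a boundary point. By maximality,
\[
0\ge\frac12\frac{d^2}{ds^2}\Phi(\bmm(s))\Big|_{s=0}=\Big(\sum_{i=1}^N\lambda_iv_i^2\Big)a^\T\bb a-a^\T\bL a+\eps|a|^2 .
\]
Since $\sum_i\lambda_iv_i^2\ge\lambda_{N-n}$, $\bb\ge0$ and $a$ is arbitrary, we obtain $\bK(\lambda_{N-n})\ge2\eps\bI$. If $t\le\lambda^*$ then $t-\lambda_{N-n}\le\Delta_N\le\eps^4$, and so
\[
\bK(t)=\bK(\lambda_{N-n})-2(t-\lambda_{N-n})\bb\ge2\eps\bI-2\eps^4\bb\ge\eps\bI .
\]

\emph{Proof of (c).} By (b) and \eqref{eq:factor}, the matrix $\bK(\sqrt2)=\bS^{-1/2}(\bI-\sqrt2\bB)^2\bS^{-1/2}$ is invertible, so $1/\sqrt2$ is not an eigenvalue of $\bB$. All eigenvalues of $\bB$ lie in $[0,1/\sqrt2]$, whence $\|\bB\|_2<1/\sqrt2$. Thus $\bmm$ is an interior point of $\Plef$, and $0=\nabla\Phi(\bmm)=\nabla f(\bmm)-2\bL\bmm+2\eps\bmm$.
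\end{proof}

\section{Upper and lower bound}\label{sec:bounds}

In this section $\bmm,\bS,\bL$ and $\bK$ are those of Proposition \ref{prop:max}. Our aim is the following two-sided estimate.

\begin{proposition}[TAP upper and lower bound]\label{prop:bounds}
Assume \eqref{eq:good}. Then
\[
F_N^\eps(\beta,\bh,\bQ)=\frac1N\TAP(\bmm)+O(\eps).
\]
\end{proposition}

We compare two Gaussian measures on $\R^{n\times N}$, under each of which the columns $x_1,\dots,x_N$ are independent:
\[
\gamma:\ x_i\sim\mathcal N\big(0,\tfrac1N\bI\big),\qquad\qquad
\nu:\ x_i\sim\mathcal N\big(m_i,\tfrac1N\bK(\lambda_i)^{-1}\big).
\]
The measure $\nu$ is well defined by Proposition \ref{prop:max}(b). The same bound shows that the derivatives
\[
\frac d{dt}\bK^{-1}=2\bK^{-1}\bb\bK^{-1},\qquad\frac d{dt}\log|\bK|=-2\Tr(\bK^{-1}\bb)
\]
are $O(\eps^{-2})$ on $(-\infty,\lambda^*]$, a half-line that carries both $\mu_N$ and $\msc$. Lemma \ref{lem:sc} applies by Proposition \ref{prop:max}(c), and replacing $\msc$ by $\mu_N$ in \eqref{eq:sc} costs $O(\eps^{-2}\Delta_N)$. Therefore
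\begin{align}
\frac1N\sum_{i=1}^N\bK(\lambda_i)^{-1}&=\bS+O(\eps^2),\label{eq:cov}\\
\langle\bL,\bS\rangle-\frac n2-\frac1{2N}\sum_{i=1}^N\log|\bK(\lambda_i)|&=\psi(\bS)+O(\eps^2).\label{eq:det}
\end{align}

The first of these identities makes the overlap constraint typical under $\nu$.

\begin{lemma}[Mass of the constraint]\label{lem:mass}
We have $\nu(\bQ_{\eps/2})\ge\frac12$.
\end{lemma}

\begin{proof}
With $y_i=x_i-m_i$,
\[
\bx\bx^\T=\bmm\bmm^\T+\sum_{i=1}^N\big(m_iy_i^\T+y_im_i^\T+y_iy_i^\T\big).
\]
By \eqref{eq:cov} the $\nu$-mean of this matrix is $\bQ+O(\eps^2)$, which is within $\eps/4$ of $\bQ$ in each entry. The $y_i$ are independent centered Gaussians with covariance at most $(\eps N)^{-1}\bI$, and $\sum_i|m_i|^2\le n$. So each entry of $\bx\bx^\T$ has variance at most
\[
c\sum_{i=1}^N\Big(\frac{|m_i|^2}{\eps N}+\frac1{(\eps N)^2}\Big)\le\frac c{\eps^2N}\le c\eps^3 .
\]
By Chebyshev's inequality, the probability that some entry is more than $\eps/4$ away from its mean is at most $c\eps\le\frac12$.
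\end{proof}

The second identity shows that, on the constraint set, $e^{Nf}d\gamma$ agrees with $e^{\TAP(\bmm)}d\nu$ up to a factor $e^{O(\eps N)}$.

\begin{lemma}[Change of measure]\label{lem:density}
For all $\bx\in\bQ_{2\eps}$,
\[
f(\bx)-\frac1N\log\frac{d\nu}{d\gamma}(\bx)=\frac1N\TAP(\bmm)+O(\eps).
\]
\end{lemma}

\begin{proof}
Let $q(\bx)=\frac12\sum_ix_i^\T\bK(\lambda_i)x_i$. Dividing the two Gaussian densities gives
\[
\frac1N\log\frac{d\nu}{d\gamma}(\bx)=\frac12\|\bx\|_F^2+\frac1{2N}\sum_{i=1}^N\log|\bK(\lambda_i)|-q(\bx-\bmm).
\]
The polynomial $g(\bx)=f(\bx)-\langle\bL,\bx\bx^\T\rangle$ equals $\langle\bh,\bx\rangle-q(\bx)$, and $\nabla g(\bmm)=-2\eps\bmm$ by Proposition \ref{prop:max}(c). Expanding $g$ around $\bmm$ yields the exact identity
\[
f(\bx)=f(\bmm)+\langle\bL,\bx\bx^\T-\bmm\bmm^\T\rangle-2\eps\langle\bmm,\bx-\bmm\rangle-q(\bx-\bmm).
\]
When the first display is subtracted from the second, $q(\bx-\bmm)$ cancels. For $\bx\in\bQ_{2\eps}$ we have $\bx\bx^\T-\bmm\bmm^\T=\bS+O(\eps)$, $\|\bx\|_F^2=n+O(\eps)$ and $\langle\bmm,\bx-\bmm\rangle=O(1)$. Since $\|\bL\|_2\le c$, the difference equals
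\[
f(\bmm)+\langle\bL,\bS\rangle-\frac n2-\frac1{2N}\sum_{i=1}^N\log|\bK(\lambda_i)|+O(\eps)
\overset{\eqref{eq:det}}{=}f(\bmm)+\psi(\bS)+O(\eps).
\]
By \eqref{eq:psi} this is the claim.
\end{proof}

It only remains to pass from $\gamma$ to the product of spheres.

\begin{proof}[Proof of Proposition \ref{prop:bounds}]
Let $\bs(\bx)$ be the matrix with rows $x^k/|x^k|$, and set
\[
R=\Big\{\bx:\max_k\big||x^k|^2-1\big|\le\frac\eps2\Big\},\qquad A=\{\bx\in R:\bs(\bx)\in\bQ_\eps\}.
\]
For $\bx\in R$ every product $|x^k||x^l|$ is within $\eps/2$ of $1$. Hence $\|\bx\bx^\T-\bs(\bx)\bs(\bx)^\T\|_\infty\le\eps/2$, and also $f(\bs(\bx))=f(\bx)+O(\eps)$ because $f$ is Lipschitz. As $\bQ$ has unit diagonal we have $\bQ_{\eps/2}\subset R$, and therefore
\[
\bQ_{\eps/2}\subset A\subset\bQ_{2\eps}.
\]
Under $\gamma$ the matrix $\bs(\bx)$ has law $d\bs$ and is independent of the lengths $|x^1|,\dots,|x^n|$. Using this and then Lemma \ref{lem:density},
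\[
\gamma(R)\,e^{NF_N^\eps(\beta,\bh,\bQ)}=\int_Ae^{Nf(\bs(\bx))}\,d\gamma(\bx)=e^{\TAP(\bmm)+O(\eps N)}\,\nu(A).
\]
Lemma \ref{lem:mass} gives $\nu(A)\in[\frac12,1]$. Under $\gamma$ each $|x^k|^2$ has mean $1$ and variance $2/N$, so $\gamma(R)\ge1-8n/(\eps^2N)\ge\frac12$. Taking logarithms and using $1/N\le\eps$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\bmm\in\Plef$, Propositions \ref{prop:max}(a) and \ref{prop:bounds} give the inequality in \eqref{eq:main} whenever \eqref{eq:good} holds. The probability of \eqref{eq:good} tends to one as $N\to\infty$.
\end{proof}

\begin{thebibliography}{AGZ10}

\bibitem[AGZ10]{AGZ10} G. W. Anderson, A. Guionnet and O. Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

\bibitem[Ban25]{Ban25} D. Banerjee. A short proof of free energy limit of two spin spherical Sherrington-Kirkpatrick model at any temperature. arXiv:2508.06298, 2025.

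\bibitem[BBF26]{BBF26} D. Belius, S. Briend and V. Fomichov. TAP variational formula for 2-spin models with general interaction matrix and marginality. arXiv:2610.13670, 2026.

\bibitem[BFK23]{BFK23} D. Belius, L. Fr\"ober and J. Ko. TAP variational principle for the constrained overlap multiple spherical Sherrington-Kirkpatrick model. arXiv:2304.04031, 2023.

\bibitem[BK19]{BK19} D. Belius and N. Kistler. The TAP-Plefka variational principle for the spherical SK model. \emph{Comm. Math. Phys.} 367 (2019), 991--1017.

\bibitem[BK52]{BK52} T. H. Berlin and M. Kac. The spherical model of a ferromagnet. \emph{Phys. Rev.} 86 (1952), 821--835.

\bibitem[Che26]{Che26} H.-B. Chen. Free energy of spherical vector spin glasses. arXiv:2611.00710, 2026.

\bibitem[FPV92]{FPV92} S. Franz, G. Parisi and M. A. Virasoro. The replica method on and off equilibrium. \emph{J. Phys. I France} 2 (1992), 1869--1880.

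\bibitem[FW21]{FW21} Z. Fan and Y. Wu. The replica-symmetric free energy for Ising spin glasses with orthogonally invariant couplings. arXiv:2105.02797, 2021.

\bibitem[GH21]{GH21} A. Guionnet and J. Husson. Asymptotics of $k$ dimensional spherical integrals and applications. arXiv:2101.01983, 2021.

\bibitem[GM05]{GM05} A. Guionnet and M. Ma\"{\i}da. A Fourier view on the $R$-transform and related asymptotics of spherical integrals. \emph{J. Funct. Anal.} 222 (2005), 435--490.

\bibitem[GT15]{GT15} G. Genovese and D. Tantari. Legendre duality of spherical and Gaussian spin glasses. \emph{Math. Phys. Anal. Geom.} 18 (2015). arXiv:1409.0062.

\bibitem[HK22]{HK22} J. Husson and J. Ko. Spherical integrals of sublinear rank. arXiv:2208.03642, 2022.

\bibitem[Ko19]{Ko19} J. Ko. The Crisanti-Sommers formula for spherical spin glasses with vector spins. arXiv:1911.04355, 2019.

\bibitem[Ko20]{Ko20} J. Ko. Free energy of multiple systems of spherical spin glasses with constrained overlaps. \emph{Electron. J. Probab.} 25 (2020), no. 28, 1--34.

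\bibitem[KTJ76]{KTJ76} J. M. Kosterlitz, D. J. Thouless and R. C. Jones. Spherical model of a spin-glass. \emph{Phys. Rev. Lett.} 36 (1976), 1217--1220.

\bibitem[Ple82]{Ple82} T. Plefka. Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model. \emph{J. Phys. A} 15 (1982), 1971--1978.

\bibitem[PT07]{PT07} D. Panchenko and M. Talagrand. On the overlap in the multiple spherical SK models. \emph{Ann. Probab.} 35 (2007), 2321--2355.

\bibitem[TAP77]{TAP77} D. J. Thouless, P. W. Anderson and R. G. Palmer. Solution of `Solvable model of a spin glass'. \emph{Philos. Mag.} 35 (1977), 593--601.

\end{thebibliography}

\end{document}
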